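# A short proof of the bounds on lifting coefficients for the supermodular covering knapsack polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk and Bhardwaj (2015) bound the coefficients of facet-defining lifted pack inequalities for the full-dimensional covering knapsack polytope of a non-decreasing supermodular function. We prove their upper and lower bounds directly, without lifting problems or lifting sequences. The lower bound follows from one exchange at a vertex of the facet, and the upper bound from evaluating the inequality at one feasible point. The pack need not be maximal, and the coefficients need not be integral.

## 1. Introduction

Let $N$ be a finite set and let $f:2^N\to\mathbb R$ be *supermodular*, meaning that

$$f(A)+f(B)\le f(A\cup B)+f(A\cap B),\qquad \forall\, A,B\subseteq N. \tag{1}$$

We identify subsets of $N$ with their characteristic vectors. When $f$ is non-decreasing, a demand $d\in\mathbb R$ determines the *supermodular covering knapsack set*

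$$K:=\{\mathbf x\in\{0,1\}^N: f(\mathbf x)\ge d\}.$$

Sets of this kind model covering constraints with uncertain coefficients, such as cut constraints in networks with independent random capacities [2].

Atamtürk and Bhardwaj [1] obtain facets of $\operatorname{conv}(K)$ by lifting pack inequalities. Their main structural result [1, Proposition 11] bounds each lifting coefficient from above and below, independently of the lifting sequence. The purpose of this note is to give a simpler proof of that result, which is restated in full as Proposition 1.

We write $i$ for $\{i\}$, put $\mathbf v(S):=\sum_{j\in S}v_j$ for a vector $\mathbf v$, and call $S$ *feasible* if $f(S)\ge d$. The marginal value of $i$ at $S\subseteq N\setminus i$ is

$$\rho_i(S):=f(S\cup i)-f(S).$$

By (1), it is non-decreasing in $S$.

**Relevant literature.** For the linear knapsack polytope, cover inequalities go back to Balas [4], Hammer et al. [6] and Wolsey [9]. The linear prototype of the bounds is due to Balas [4]. Balas and Zemel [5] characterize all facets lifted from a minimal cover, including those with fractional coefficients; see also Prasad et al. [8]. Atamtürk and Narayanan [3] give sequence-independent bounds for the submodular knapsack polytope, which is related to $\operatorname{conv}(K)$ by complementing variables.

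The closest work is the proof in [1], which has three stages.

- (a) Using the dependence of a coefficient on its position in a lifting sequence, it reduces the lower bound to a variable lifted last and the upper bound to a variable lifted first.
- (b) For the lower bound, a separate argument by contradiction shows that every solution of the last lifting problem has many elements outside the pack.
- (c) It exchanges some of these elements for the lifted one and compares the optimal values of two lifting problems. The upper bound comes from a test point.

The exchange and the test point used below are those of [1]. Our contribution is to dispense with (a), (b) and the lifting problems. In place of (a) we use the elementary fact that a facet of a full-dimensional polytope lies in only one hyperplane (see, e.g., [7]). We avoid (b) by making the exchange before knowing whether there are enough elements to remove. If there were too few, the exchange would produce a feasible subset of the pack. One chain of inequalities therefore replaces the two needed for the lower bound in [1].

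**Outline.** Section 2.1 fixes the definitions. Section 2.2 contains the proof, an example and the simplified bounds for maximal packs. Section 2.3 translates the bounds to submodular knapsacks.

## 2. Polyhedral analysis

As in [1], we assume that

(A.1) $f$ is non-decreasing,

(A.2) $f(N\setminus j)\ge d$ for all $j\in N$.

The normalization $f(\emptyset)=0$, also made in [1], is not needed. Under these assumptions $K$ contains the affinely independent points $N$ and $N\setminus j$, $j\in N$. Hence $\operatorname{conv}(K)$ is full-dimensional.

### 2.1. Pack inequalities

**Definition 1** ([1])**.** A *pack* is a set $P\subset N$ with $f(P)<d$. It is *maximal* if $P\cup j$ is feasible for every $j\in N\setminus P$.

By (A.1), no subset of a pack is feasible. Equivalently, the *pack inequality* $\mathbf x(N\setminus P)\ge1$ holds on $K$.

Fix a pack $P$ and let $m:=|N\setminus P|$. Since $N$ is feasible, $m\ge1$. For $k=0,\dots,m$, put

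$$\begin{aligned}
\mu_k&:=\max\{f(P\cup T): T\subseteq N\setminus P,\ |T|=k\},\\
\nu_k&:=\min\{f(P\cup T): T\subseteq N\setminus P,\ |T|=k\}.
\end{aligned}$$

### 2.2. Lifted pack inequalities

A *lifted pack inequality* is an inequality

$$\ell(\mathbf x):=\mathbf x(N\setminus P)-\sum_{j\in P}\alpha_j(1-x_j)\ \ge\ 1 \tag{2}$$

that is valid for $K$, where $\boldsymbol\alpha\in\mathbb R^P$. We assume nothing about how $\boldsymbol\alpha$ was computed.

**Proposition 1** ([1, Proposition 11])**.** *Let $f$ be supermodular and satisfy* (A.1) *and* (A.2)*. Let $P$ be a pack, and suppose that* (2) *defines a facet of $\operatorname{conv}(K)$. For every $i\in P$ and integer $h$:*

(i) *if $0\le h\le m$ and $\rho_i(\emptyset)\ge f(N)-\nu_{m-h}$, then $\alpha_i\ge h$;*

(ii) *if $0\le h< m$ and $\rho_i(N\setminus i)\le\mu_{h+1}-d$, then $\alpha_i\le h$.*

**Proof.** (i) The facet lies in only one hyperplane, $\ell(\mathbf x)=1$. This is not the hyperplane $x_i=1$, because $N\setminus P\ne\emptyset$. So the facet has a vertex with $x_i=0$, that is, a feasible set $S$ with $i\notin S$ and $\ell(S)=1$.

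Choose $J\subseteq S\setminus P$ with $|J|=\min\{h,|S\setminus P|\}$, and let $S':=(S\setminus J)\cup i$. The set $N\setminus J$ contains $P$ and at least $m-h$ other elements, so $f(N\setminus J)\ge\nu_{m-h}$ by (A.1). The hypothesis now gives the middle inequality in

$$f(S)-f(S\setminus J)\ \le\ f(N)-f(N\setminus J)\ \le\ \rho_i(\emptyset)\ \le\ f(S')-f(S\setminus J).$$

The outer inequalities are (1) for the pairs $(S,\,N\setminus J)$ and $(i,\,S\setminus J)$.

Thus $f(S')\ge f(S)\ge d$. In particular, $S'$ is not a subset of the pack $P$. Hence $J\ne S\setminus P$, which forces $|J|=h$. Applying (2) to $S'$ gives $1\le\ell(S')=1-h+\alpha_i$.

(ii) Let $T$ attain $\mu_{h+1}$ and let $S:=(P\cup T)\setminus i$. Then

$$f(S)=\mu_{h+1}-\rho_i(S)\ \ge\ \mu_{h+1}-\rho_i(N\setminus i)\ \ge\ d.$$

Applying (2) to $S$ gives $1\le\ell(S)=h+1-\alpha_i$. $\square$

The ranges of $h$ are exactly those for which $\nu_{m-h}$ and $\mu_{h+1}$ are defined. Since no lifting sequence appears in the proof, it applies directly to facets that sequential lifting cannot produce. The next example has such a facet, with a half-integral pattern familiar from the linear case [5,8].

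**Example.** Let

$$K=\Big\{\mathbf x\in\{0,1\}^7:\ 5\sum_{j=1}^4x_j+8\sum_{j=5}^7x_j-\sqrt{x_5^2+x_6^2+x_7^2}\ \ge\ 27\Big\}$$

and $P=\{5,6,7\}$. Here $m=4$ and $\mu_k=\nu_k=24-\sqrt3+5k$. For $i\in P$,

$$\rho_i(\emptyset)=7\ge5=f(N)-\nu_3,\qquad \rho_i(N\setminus i)=8+\sqrt2-\sqrt3\le12-\sqrt3=\mu_3-d.$$

By Proposition 1, every facet of the form (2) has $1\le\alpha_i\le2$.

A set with three, two or one elements of $P$ is feasible exactly when it has at least one, three or four other elements, respectively. A set disjoint from $P$ is infeasible. Hence (2) is valid if and only if $\alpha_i\le2$ and $\alpha_i+\alpha_j\le3$ for all distinct $i,j\in P$. Consider the valid choices

$$\boldsymbol\alpha=(2,1,1)\qquad\text{and}\qquad\boldsymbol\alpha=(\tfrac32,\tfrac32,\tfrac32).$$

In both cases the four sets $P\cup j$, $j\notin P$, are tight. There are three more tight feasible sets $S$, with $P\setminus S$ equal to $\{5\},\{5,6\},\{5,7\}$ in the first case and to $\{5,6\},\{5,7\},\{6,7\}$ in the second. Each triple is linearly independent, so the seven tight points are affinely independent and both choices give facets. The first attains both bounds. The second cannot come from sequentially lifting the pack inequality, since that procedure yields integer coefficients.

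For maximal packs we recover the bounds of [1] that use only $\mu_1$ and $\nu_1$. The deduction follows [1, Lemma 10] and is included for completeness.

**Corollary 2** ([1, Corollary 12])**.** *In the setting of Proposition 1, let $P$ be maximal and put $\delta:=d-f(P)$. For $i\in P$ and $h=1,\dots,m-1$:*

(i) *if $\rho_i(\emptyset)\ge f(N)-\nu_1-(m-h-1)\delta$, then $\alpha_i\ge h$;*

(ii) *if $\rho_i(N\setminus i)\le\mu_1+h\delta-d$, then $\alpha_i\le h$.*

**Proof.** Adding a new element $j$ to a superset of $P$ raises $f$ by at least $\rho_j(P)\ge\delta$. Hence $f(P\cup T)\ge f(P\cup j)+(|T|-1)\delta$ whenever $j\in T\subseteq N\setminus P$. It follows that $\nu_k\ge\nu_1+(k-1)\delta$ and $\mu_k\ge\mu_1+(k-1)\delta$ for $1\le k\le m$. Take $k=m-h$ and $k=h+1$, respectively, and apply Proposition 1. $\square$

### 2.3. Lifted cover inequalities

Complementing variables carries Proposition 1 to the submodular knapsack set studied in [3], and hence to the linear knapsack set of [4,5].

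**Corollary 3.** *Let $g$ be non-decreasing and submodular on $N$, with $g(\emptyset)=0$ and $g(j)\le b$ for all $j\in N$. Let $C\subseteq N$ satisfy $g(C)>b$, and suppose that*

$$\mathbf y(C)+\sum_{j\in N\setminus C}\alpha_jy_j\le|C|-1 \tag{3}$$

*defines a facet of $\operatorname{conv}\{\mathbf y\in\{0,1\}^N:g(\mathbf y)\le b\}$. For $i\in N\setminus C$ and $h=0,\dots,|C|-1$:*

(i) *if $g(N)-g(N\setminus i)\ge\max\{g(J):J\subseteq C,\ |J|=h\}$, then $\alpha_i\ge h$;*

(ii) *if $g(i)\le b-\min\{g(J):J\subseteq C,\ |J|=|C|-h-1\}$, then $\alpha_i\le h$.*

**Proof.** Put $f(S):=g(N)-g(N\setminus S)$, $d:=g(N)-b$ and $P:=N\setminus C$. Then $f$ is supermodular, (A.1) and (A.2) hold, and $P$ is a pack. The substitution $\mathbf x=\mathbf 1-\mathbf y$ turns $g(\mathbf y)\le b$ into $f(\mathbf x)\ge d$, and (3) into (2). Moreover,

$$\rho_i(\emptyset)=g(N)-g(N\setminus i),\qquad \rho_i(N\setminus i)=g(i),\qquad f(N\setminus J)=g(N)-g(J).$$

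The last identity shows that the right-hand sides of the two hypotheses equal $f(N)-\nu_{m-h}$ and $\mu_{h+1}-d$, respectively. Proposition 1 applies. $\square$
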